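# The Exact Optimal Play against Hedge: Real Payoffs, Decaying Learning Rates and Larger Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Mu proved that the optimal play against Hedge is periodic, except in the last $o(T)$ rounds, in rational $2\times2$ zero-sum games with no dominant action and a constant learning rate of order $T^{-1/2}$. We extend this theorem in the directions they left open. For real $2\times2$ games, we show that the optimal play is an explicit threshold rule followed by one constant run. This holds at every constant rate and, after boundedly many rounds, at the decaying rates $ct^{-\beta}$. We then determine the form of the optimal play in generic $m\times n$ games whose equilibrium uses two actions per player. The period is selected by an explicit index and need not be that of the equilibrium subgame. Finally, we show that two cannot be replaced by three. In rock-paper-scissors and a large class of other games, plays of period $o(\sqrt T)$ fall $\Omega(\sqrt T)$ short of the optimum.

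## 1 Introduction

This paper concerns the action sequence that earns the most against the Hedge algorithm [1] in a zero-sum game repeated $T$ times. Each action yields a payoff and also moves the learner, so the question is one of discrete optimal control.

Most work on exploiting learners gives approximate guarantees. Deng, Schneider and Sivan [2] compared the attainable payoff with the Stackelberg value. For zero-sum games, Assos, Dagan and Daskalakis [3] solved the continuous-time problem, which determines the discrete optimum up to $O(\eta T)$ at learning rate $\eta$. Su and Vlatakis-Gkaragkounis obtained surpluses of orders $1/\eta$ and $\eta T$ over the value, first with mixed actions [4] and then with pure ones [5]. These results do not identify the optimal sequence. Guo, Mu and Yang [6] studied periodicity in larger games, but for a myopic opponent.

Exact results are scarcer. For two experts with unit gains, Gravin, Peres and Sivan [7] showed that the regret-maximizing adversary first alternates and then repeats one action, and they also treated decreasing rates. Anagnostou and Lambrou [8] studied a related two-option problem. The closest work is Guo and Mu [9, Theorem 5.1], quoted in the abstract. They left open four cases: irrational payoffs, a dominant action for the opponent, decaying rates, and more actions.

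Our results are as follows.

1. **Two-by-two games** (Section 4). We settle the first three cases. At a constant rate, the optimal play has a closed form up to its last run, for every $\eta$ and $T$. At rates $ct^{-\beta}$ it still follows a threshold rule, and in rational games it has the same period.
2. **Larger games** (Section 5). When the equilibrium uses two actions per player, the optimal play generically consists of $O(\sqrt T\ln T)$ initial rounds, a periodic or Sturmian phase, and one constant run. We give the period and the length of the run. A row that is never used in equilibrium can change the period and make the run last $\Theta(T)$ rounds.
3. **The limit of periodicity** (Section 6). For larger supports, we give an explicit condition under which no play of short period is even nearly optimal.

The comparison of two adjacent actions, and its threshold at a constant rate, come from [9, Section 5.1]. We apply that comparison forward along one optimal play, which avoids solving the Bellman equation. The payoff decomposition in Section 3.3 is the standard potential identity for Hedge; see [3] and [4, Theorem 3.3]. Rotation sequences appear as optimal controls in queueing theory in the work of Hajek [10].

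**Paper Organization:** Section 2 fixes the model and Section 3 collects the tools. Sections 4 and 5 prove the main results. Section 6 examines the remaining assumptions, and Section 7 lists open questions.

## 2 Problem Formulation

Let $A$ be a real $m\times n$ matrix with columns $a^1,\dots,a^n$. Its entries are the losses of player X and the payoffs of player Y. As in [9], Y uses pure actions. A *play* is a sequence $y=(y_1,\dots,y_T)$ of column indices. Player X runs Hedge:

$$z_t=\sum_{u<t}a^{y_u},\qquad x_{i,t}=\frac{e^{-\eta_tz_{i,t}}}{\sum_le^{-\eta_tz_{l,t}}}.\tag{1}$$

The payoff of Y is $J(y)=\sum_{t=1}^Tx_t\cdot a^{y_t}$, and its maximum is $J^*$. The *first optimal play* is the lexicographically smallest maximizer. When two columns are called $L$ and $R$, we take $L$ to precede $R$.

The *last run* of a play begins at the least $\tau$ with $y_\tau=\dots=y_T$. We write $\sigma(u)=1/(1+e^{-u})$.

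For larger games we use the following assumption.

**(H)** The matrix $A$ is fixed and *nondegenerate*: no mixed strategy of either player has more pure best responses than the size of its support. The rate is a constant $\eta$ with $c_1\le\eta\sqrt T\le c_2$ for fixed $c_1,c_2>0$, and $T$ is large.

Almost every matrix is nondegenerate. Under (H), implied constants and the positive constants $c,C$ depend only on $A,c_1,c_2$.

Let $(x^*,y^*)$ be an equilibrium with value $v$ and supports $I,S$. Nondegeneracy gives $|I|=|S|$, and the best responses to $y^*$ and $x^*$ are exactly $I$ and $S$. Moreover, the linear map

$$\Lambda:\ \nu\in\mathbb R^S\longmapsto\Big(\sum_j\nu_j,\ (A\nu)_I\text{ modulo constant vectors}\Big)$$

is bijective. Otherwise we could move $y^*$ along a kernel vector until its support shrinks or a new best response appears, contradicting nondegeneracy. It follows that $y^*$ is unique, and by symmetry so is $x^*$.

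## 3 Method: Exchanges, Rotations and a Potential

### 3.1 The Exchange Function

Fix $p,q>0$ and put $\alpha=p/(p+q)$. For rates $\eta\ge\eta'>0$, define

$$D(s)=p\,\sigma(\eta'(s+q))+q\,\sigma(\eta'(s-p))-(p+q)\,\sigma(\eta s).\tag{2}$$

This will be the advantage of playing $RL$ over $LR$ from state $s$.

**Lemma 3.1.** *The function $D$ has a unique zero $\theta$, and $-q<\theta<p$. It is positive to the left of $\theta$ and negative to the right. If $\eta'=\eta$, put $u=e^{\eta s}$ and $\lambda=q(e^{\eta p}-1)-p(1-e^{-\eta q})\ge\eta^2p^2q/2$. Then*

$$D(s)=\frac{\lambda u\,(e^{\eta\theta}-u)}{(1+u)(u+e^{-\eta q})(u+e^{\eta p})},\tag{3}$$

$$\theta=p-q+\frac1\eta\ln\frac{p(e^{\eta q}-1)-q(1-e^{-\eta p})}{q(e^{\eta p}-1)-p(1-e^{-\eta q})}.\tag{4}$$

*Proof.* Let $\bar\sigma(w)=\alpha\sigma(w+\eta'q)+(1-\alpha)\sigma(w-\eta'p)$ and $F=\sigma^{-1}\circ\bar\sigma$. Since $\sigma'=\sigma(1-\sigma)$ and $r(1-r)$ is strictly concave, we have $0<\bar\sigma'<\bar\sigma(1-\bar\sigma)$. Hence $0<F'<1$. The sign of $D(s)$ is that of $F(\eta's)-\eta s$, which is therefore strictly decreasing.

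Strict concavity of $\sigma$ on $[0,\infty)$ gives $\bar\sigma(\eta'p)<\sigma(\eta'p)\le\sigma(\eta p)$, so $D(p)<0$. Strict convexity on $(-\infty,0]$ gives $D(-q)>0$ in the same way. Putting (2) over a common denominator yields (3) and (4). ∎

### 3.2 Threshold Rules

The *threshold rule at $\theta$* plays $R$ and adds $q$ to the state when $s<\theta$. It plays $L$ and subtracts $p$ when $s\ge\theta$.

A *rotation word of slope $\alpha$* is a sequence with exactly $\lceil\alpha N+\varphi\rceil$ letters $R$ among its first $N$ letters, for a fixed $\varphi\in(-1,0]$. If $\alpha=Q/P$ in lowest terms, its least period is $P$. If $\alpha$ is irrational, it is an aperiodic (Sturmian) word.

**Lemma 3.2.** *From state $s$, the threshold rule at $\theta$ enters $[\theta-p,\theta+q)$ within $1+|s-\theta|/\min(p,q)$ steps. From then on it stays there and generates a rotation word of slope $\alpha$.*

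*Proof.* The interval is invariant. Outside it, the state moves toward it and cannot jump over it. Suppose $s$ is inside, and that $N_R$ of the next $N$ actions are $R$. The new state $s+(p+q)(N_R-\alpha N)$ is also inside, which forces

$$N_R=\Big\lceil\alpha N+\frac{\theta-p-s}{p+q}\Big\rceil.\qquad∎$$

### 3.3 The Potential

Assume (H), and write $x(z)$ for the distribution (1) at the loss vector $z$. Define

$$\Phi(z)=\frac1\eta\ln\sum_ie^{-\eta z_i},\qquad\Psi(z)=\frac1\eta\mathrm{KL}(x^*\|x(z))\ge0,$$

$$b(z,j)=\Phi(z+a^j)-\Phi(z)+x(z)\cdot a^j,\qquad\gamma_j=v-x^*\cdot a^j.$$

Thus $\gamma_j=0$ on $S$ and $\gamma_j>0$ outside $S$. The function $\Psi(z)-\Phi(z)-x^*\cdot z$ is constant, so $\nabla\Psi=x^*-x(z)$. Telescoping gives

$$J(y)=J_0+B-\Gamma-\Psi(z_{T+1}),\tag{5}$$

where $J_0=vT+\Psi(0)$, $B=\sum_tb(z_t,y_t)$ and $\Gamma=\sum_t\gamma_{y_t}$.

Let $M_x(f,g,h)$ be the joint third central moment of three vectors under the distribution $x$. Taylor's formula gives

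$$b(z,j)=\eta\int_0^1(1-u)\operatorname{Var}_{x(z+ua^j)}(a^j)\,du\ge0.$$

The derivative of $\operatorname{Var}_{x(z)}(f)$ in direction $w$ is $-\eta M_{x(z)}(f,f,w)$. Hence, uniformly in $z$ and for bounded $w$,

$$b(z,j)=\tfrac\eta2\operatorname{Var}_{x(z)}(a^j)+O(\eta^2),\tag{6}$$

$$b(z+w,j)-b(z,j)=-\tfrac{\eta^2}2M_{x(z)}(a^j,a^j,w)+O(\eta^3).\tag{7}$$

**Lemma 3.3.** *(i) There is a vector of column counts $N^\circ=Ty^*+O(\sqrt T)$, supported on $S$ and with sum $T$, such that $\Psi(AN^\circ)=O(1)$.*

*(ii) Every play with $J\ge J^*-\sqrt T$ has column counts $Ty^*+O(\sqrt T)$.*

*Proof.* (i) Using $\Lambda$, choose $\nu=O(\sqrt T)$ with sum zero and $(A\nu)_i=-\eta^{-1}\ln x_i^*+\text{const}$ on $I$. At $z=A(Ty^*+\nu)$, the distribution $x(z)$ is proportional to $x^*$ on $I$ and has mass $O(e^{-c\eta T})$ elsewhere. So $\Psi(z)=o(1)$. Rounding the counts changes $\Psi$ by $O(1)$.

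(ii) By (i) and (5), $J^*\ge J_0-O(1)$. Since $B=O(\sqrt T)$, the play has $\Gamma+\Psi(z_{T+1})=O(\sqrt T)$. It therefore uses columns outside $S$ only $O(\sqrt T)$ times.

Also $\mathrm{KL}(x^*\|x(z_{T+1}))=O(1)$, so $x(z_{T+1})$ is bounded below on $I$. The coordinates of $z_{T+1}$ in $I$ thus differ by $O(\sqrt T)$. Apply $\Lambda^{-1}$. ∎

## 4 Main Results I: Real Payoffs and Decaying Rates

Let $A$ be a real $2\times2$ matrix in which X has no weakly dominant action. The other case is treated in Section 6.1. Order the rows so that

$$p=a_{11}-a_{21}>0,\qquad q=a_{22}-a_{12}>0.$$

The state is $s_t=z_{2,t}-z_{1,t}$. Action $L$ pays $a_{21}+p\sigma(\eta_ts_t)$ and subtracts $p$ from the state. Action $R$ pays $a_{22}-q\sigma(\eta_ts_t)$ and adds $q$.

Let the rates be positive and nonincreasing. Let $D_t$ and $\theta_t$ be given by Lemma 3.1 with $(\eta,\eta')=(\eta_t,\eta_{t+1})$. Replacing $LR$ by $RL$ in rounds $t,t+1$ changes $J$ by exactly $D_t(s_t)$.

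**Theorem 4.1.** *Suppose that*

$$-p<\theta_{t+1}-\theta_t<q\qquad\text{for all }t\ge t_0.\tag{8}$$

*For every $T$, every optimal play and all $t_0\le t<\tau$,*

$$y_t=R\ \text{ if }s_t<\theta_t,\qquad y_t=L\ \text{ if }s_t>\theta_t.$$

*In these rounds the first optimal play chooses $L$ when $s_t=\theta_t$. If Y has no weakly dominant action, then also*

$$T-\tau\le\frac{|s^*|+p+q}{\min(p,q)},\qquad s^*=\frac1{\eta_T}\ln\frac{a_{22}-a_{21}}{a_{11}-a_{12}}.$$

*Proof.* Suppose that $t_0\le t<T$, $y_t=R$ and $s_t>\theta_t$. Since $D_t(s_t)<0$, optimality excludes $y_{t+1}=L$. Thus $y_{t+1}=R$, and (8) gives $s_{t+1}>\theta_t+q>\theta_{t+1}$. By induction the play is constant from $t$ on, so $t\ge\tau$. The case $y_t=L$, $s_t<\theta_t$ is symmetric.

Next suppose that the first optimal play has $y_t=R$ and $s_t=\theta_t$, with $t_0\le t<T$. If $y_{t+1}=L$, an exchange gives a lexicographically smaller optimal play. Hence $y_{t+1}=R$ and $s_{t+1}>\theta_{t+1}$, so again $t\ge\tau$.

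For the final bound, suppose the last run consists of $R$. If $\tau>1$, optimality of $y_{\tau-1}y_\tau=LR$ gives $s_{\tau-1}\ge\theta_{\tau-1}>-q$. Hence $s_\tau>-p-q$, which also holds when $\tau=1$. The last action is a best response to $x_T$, so $s_T\le s^*$. Therefore $q(T-\tau)\le s^*+p+q$. A last run of $L$ is symmetric. ∎

**Corollary 4.2.** *For every constant $\eta>0$ and every $T$, the first optimal play contains exactly*

$$\Big\lceil\frac{p(t-1)+\theta}{p+q}\Big\rceil$$

*actions $R$ among its first $t$ actions, for all $t<\tau$. Here $\theta$ is given by (4).*

*Proof.* Condition (8) holds with $t_0=1$, and $s_1=0\in[\theta-p,\theta+q)$. Apply the formula in the proof of Lemma 3.2. ∎

For integers $p,q$ the period is $(p+q)/\gcd(p,q)$, which recovers [9, Theorem 5.1]. For irrational $p/q$ the word is Sturmian, and the corollary confirms the guess in [9, Section 6.1].

**Corollary 4.3.** *Let $\eta_t=ct^{-\beta}$ with $c>0$ and $0<\beta<1$. Then*

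$$\lim_{t\to\infty}\theta_t=\frac{p-q}3\times\begin{cases}1,&\beta<1/2,\\ c^2pq/(2+c^2pq),&\beta=1/2,\\0,&\beta>1/2.\end{cases}$$

*In particular, Theorem 4.1 applies with $t_0$ independent of $T$. If $\alpha=Q/P$ in lowest terms, there is $t_1$ independent of $T$ such that the first optimal play follows a word of least period $P$ on $[t_1,\tau)$. If Y has no weakly dominant action, then $T-\tau=O(T^\beta)$.*

*Proof.* Put $r_t=(\eta_t-\eta_{t+1})/\eta_t^3$, so that $r_t\sim\beta c^{-2}t^{2\beta-1}$. Substitute $\sigma(u)=\frac12+\frac u4-\frac{u^3}{48}+O(u^5)$ in (2). Uniformly for $s\in[-q,p]$,

$$\frac{48D_t(s)}{(p+q)\eta_t^3}=-12r_ts-pq(3s+q-p)+O\big(\eta_t^2(1+r_t)\big).$$

Hence $\theta_t=pq(p-q)/(3pq+12r_t)+O(\eta_t^2)$. This gives the limit, and so (8) holds for large $t$.

Now let $\alpha=Q/P$. All states lie in the lattice $\frac{p+q}P\mathbb Z$. For fixed $s$, the quantity $D_t(s)$ is an analytic function of $(t^{-\beta},t^{-1})$ near $(0,0)$. For large $t$ it is thus an absolutely convergent series in the powers $t^{-i\beta-j}$, with $i,j\ge0$.

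Only finitely many exponents $i\beta+j$ lie below any bound. After equal powers are collected, either all coefficients vanish or the first nonzero term dominates. So the sign of $D_t(s)$ is eventually constant, possibly zero.

Only finitely many lattice points lie in $[-q,p]$. Hence there is $t_2\ge t_0$ such that, on the lattice, $s<\theta_t$ is equivalent to $s<\theta_{t_2}$ for all $t\ge t_2$. The first optimal play follows the threshold rule at $\theta_{t_2}$ on $[t_2,\tau)$. Since $|s_{t_2}|\le t_2\max(p,q)$, Lemma 3.2 supplies $t_1$. The bound on $T-\tau$ is that of Theorem 4.1. ∎

**Remark 1.** At a constant rate, an optimal play is found by comparing at most $2T$ explicit candidates. Each is a prefix of the word in Corollary 4.2 followed by a constant run.

**Example 4.1.** In $A=\begin{pmatrix}0&30\\19&20\end{pmatrix}$, player Y has a dominant action. It was observed numerically in [9, Section 6.3] that always playing it need not be optimal. Interchanging the rows gives $p=19$ and $q=10$. For every constant rate and every horizon, the first optimal play follows a word of period $29$ until its last run.

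## 5 Main Results II: Games with More Actions

Assume (H), with $m,n$ arbitrary and $S=\{L,R\}$. Let $\alpha^*=y_R^*$, and consider the concave piecewise linear function

$$g(\alpha)=\min_i\big((1-\alpha)a_{iL}+\alpha a_{iR}\big),\qquad0\le\alpha\le1.$$

Let $0<\alpha_1<\dots<\alpha_K<1$ be its breakpoints. One of them is $\alpha^*=\alpha_{k^*}$. Label the rows that give the linear pieces $0,1,\dots,K$, from left to right.

On columns $(L,R)$, row $k$ minus row $k-1$ equals $(p_k,-q_k)$, where $p_k,q_k>0$ and $\alpha_k=p_k/(p_k+q_k)$. Each breakpoint has its own state

$$s^k(z)=z_{k-1}-z_k,\qquad s_t^k=s^k(z_t),$$

which $L$ lowers by $p_k$ and $R$ raises by $q_k$. Define

$$\rho_k=\min\Big\{\frac{\alpha^*}{\alpha_k},\frac{1-\alpha^*}{1-\alpha_k}\Big\},\qquad G_k=\rho_kp_kq_k.\tag{9}$$

To interpret $G_k$, note that keeping $s^k$ near zero contributes about $\eta p_kq_k/8$ per round to $B$. Lemma 3.3 nearly fixes the final counts, so Y can do this for about $\rho_kT$ rounds.

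**Theorem 5.1.** *Suppose $G_k$ has a unique maximizer $\kappa$. Let $\theta$ be given by (4) for $(p_\kappa,q_\kappa)$. There is $t_1=O(\sqrt T\ln T)$ such that the following hold.*

*(a) Every optimal play uses only $L$ and $R$, and its last run begins at $\tau=\rho_\kappa T+O(\sqrt T)$.*

*(b) For $t_1\le t<\tau$, every optimal play has $s_t^\kappa=O(1)$. It plays $R$ if $s_t^\kappa\le\theta-T^{-3}$ and $L$ if $s_t^\kappa\ge\theta+T^{-3}$.*

*(c) If $\alpha_\kappa=Q/P$ in lowest terms, the first optimal play is periodic on $[t_1,\tau)$ with least period $P$.*

*(d) If $\inf_{N\ge1}N^2\operatorname{dist}(N\alpha_\kappa,\mathbb Z)>0$, which is true of almost every real number, then every optimal play follows a Sturmian word of slope $\alpha_\kappa$ on $[t_1,\tau)$.*

The maximizer is unique for almost every such game, because rescaling one pair $(p_k,q_k)$ by a factor near $1$ changes $G_k$ alone. If $m=2$, then $K=1$ and $\rho_\kappa=1$.

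We prove the theorem in three stages. First we locate every optimal play to within $O(\sqrt T)$ (Lemmas 5.2 and 5.3). Next we exclude the other columns and find the exact sign of an exchange (Lemmas 5.4 and 5.5). Finally, an exchange across a whole run shows that the first departure from the threshold rule lasts to the end.

Throughout, $\rho=\rho_\kappa$.

### 5.1 Location of the Optimal Path

Consider $z=N_La^L+N_Ra^R+w$, with $N=N_L+N_R$ and $w=O(\sqrt T)$. Let $k(z)$ index a breakpoint nearest to $N_R/N$, chosen arbitrarily if $N=0$.

**Lemma 5.2.** *There is $c_0>0$ such that the following hold with $k=k(z)$ and $\varepsilon=e^{-c_0\eta N}$. For $l<k$ we have $s^l\ge c_0N-O(\sqrt T)$, and for $l>k$ we have $s^l\le-c_0N+O(\sqrt T)$. Up to errors $O(\varepsilon)$,*

$$x(z)\cdot a^L=a_{0L}+\sum_lp_l\sigma(\eta s^l),\qquad x(z)\cdot a^R=a_{0R}-\sum_lq_l\sigma(\eta s^l),\tag{10}$$

$$\operatorname{Var}_{x(z)}(a^L)=\sum_lp_l^2\sigma'(\eta s^l),\qquad\operatorname{Var}_{x(z)}(a^R)=\sum_lq_l^2\sigma'(\eta s^l).\tag{11}$$

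*Every third central moment of bounded vectors under $x(z)$ is $O(|\sigma''(\eta s^k)|+\varepsilon)$.*

*Proof.* The first claim follows from $s^l=(p_l+q_l)(N_R-\alpha_lN)+O(\sqrt T)$.

By nondegeneracy, exactly two rows attain $g$ at a breakpoint, and exactly one attains it at $0$ and at $1$. A row attaining $g$ at any other point coincides with a linear piece. It then also attains $g$ at an adjacent breakpoint, so it is the row of that piece.

Hence, on the closed interval where $\alpha_k$ is a nearest breakpoint, all rows other than $k-1,k$ exceed $g$ by a fixed positive amount. Since $\eta w=O(1)$, they have total mass $O(\varepsilon)$.

Conditionally on rows $k-1,k$, row $k$ has probability $\sigma(\eta s^k)$. A Bernoulli variable with mean $\sigma$ has variance $\sigma'$ and third central moment $\sigma''$. Finally, $\sigma(\eta s^l)$ is within $O(\varepsilon)$ of $1$ for $l<k$, and of $0$ for $l>k$. The remaining claims follow. ∎

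By Lemma 3.3, this applies to every $z_t$ of an optimal play, with $N=t-O(\sqrt T)$. The errors $\varepsilon$ then sum to $O(\sqrt T)$ over all rounds.

**Lemma 5.3.** *Every optimal play has the following properties.*

*(i) $\Psi(z_{T+1})=O(1)$.*

*(ii) $s_t^\kappa=O(\sqrt T)$ for $t\le\rho T$. Every round with $|\eta s_t^\kappa|\le1$ has $t\le\rho T+O(\sqrt T)$.*

*(iii) $\sum_t\sum_k|\sigma''(\eta s_t^k)|=o(T)$.*

*Proof.* Let $f$ be $\sigma'$ or $|\sigma''|$. Both are Lipschitz and $O(e^{-|u|})$. Write $\Delta s_t^k=s_{t+1}^k-s_t^k$.

**Step 1: a summation estimate.** For any fixed Lipschitz function $\phi$ and any play,

$$\sum_tf(\eta s_t^k)\big(\phi(s_{t+1}^k)-\phi(s_t^k)\big)=O(\sqrt T).\tag{12}$$

Indeed, each term is within $O(\eta)$ of $\int_{s_t^k}^{s_{t+1}^k}f(\eta s)\phi'(s)\,ds$. These integrals telescope to a quantity of size $O(1/\eta)$.

**Step 2: a clock.** Put

$$\mu(s)=\max\{-s/q_{k^*},\,s/p_{k^*}\},\qquad U_t=t+\mu(s_t^{k^*}).$$

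Let $\omega_t=U_{t+1}-U_t$ if $y_t\in S$, and $\omega_t=0$ otherwise. A step of $-p_{k^*}$ or $+q_{k^*}$ lowers $\mu$ by at most $1$, so $0\le\omega_t=O(1)$.

By Lemma 3.3, the sum of $\omega_t$ over any interval equals the increase of $U$ up to $O(\sqrt T)$, and $U_{T+1}=T+O(\sqrt T)$. We claim that

$$\sum_tf(\eta s_t^k)=\rho_k\sum_t\omega_tf(\eta s_t^k)+O(\sqrt T).\tag{13}$$

For $k=k^*$, this is (12) with $\phi=\mu$.

For $k\ne k^*$, set aside the first $C\sqrt T$ rounds, the rounds with $y_t\notin S$, and those with $k(z_t)\ne k$. The sum of $f(\eta s_t^k)$ over these rounds is $O(\sqrt T)$. In every other round, for $C$ large, Lemma 5.2 shows that $s_t^{k^*}$ and $s_{t+1}^{k^*}$ both have the sign of $k-k^*$. Checking the two actions gives

$$\rho_k\omega_t=\begin{cases}1-\Delta s_t^k/q_k,&k<k^*,\\1+\Delta s_t^k/p_k,&k>k^*.\end{cases}$$

Now (13) follows from (12) with $\phi(s)=s$.

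**Step 3: an upper bound.** When $y_t\in S$, we have $(\Delta s_t^k)^2=p_kq_k+(q_k-p_k)\Delta s_t^k$. So (6), (11) and (12) give

$$B=\frac\eta2\sum_kp_kq_k\sum_t\sigma'(\eta s_t^k)+O(1).\tag{14}$$

This holds for every play with $O(\sqrt T)$ rounds outside $S$. For the optimal play, (13) and Lemma 5.2 turn it into

$$B=\frac\eta2\sum_t\omega_t\,G_{k(z_t)}\,\sigma'\big(\eta s_t^{k(z_t)}\big)+O(1).$$

Fix $\delta\in(0,1]$. Call a round *near* if $|\eta s_t^\kappa|\le\delta$, and *far* otherwise. The factor multiplying $\omega_t$ is always at most $G_\kappa/4$. In far rounds it is at most $G_\kappa/4-2c_\delta$ for some $c_\delta>0$, because $\kappa$ is the unique maximizer. Therefore

$$B\le\frac{G_\kappa\eta T}8-c_\delta\eta\sum_{t\text{ far}}\omega_t+O(1).$$

**Step 4: a competing play.** Follow the threshold rule at $0$ for the state $s^\kappa$ until one of the counts $N_L^\circ,N_R^\circ$ is reached. Then play the other column to the end.

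The first phase lasts $\rho T+O(\sqrt T)$ rounds and keeps $s^\kappa$ bounded. By (14), this play has $B\ge G_\kappa\eta T/8-O(1)$. It also has $\Gamma=0$ and $\Psi(z_{T+1})=O(1)$. Comparing it with the optimal play through (5) proves (i), and gives

$$\sum_{t\text{ far}}\omega_t=O_\delta(\sqrt T).\tag{15}$$

**Step 5: consequences.** Before a near round $t$, action $R$ has been used $\alpha_\kappa t+O(\sqrt T)$ times. Hence, at near rounds,

$$U_t=t/\rho+O(\sqrt T),\qquad|s_t^k|\ge ct-O(\sqrt T)\quad(k\ne\kappa).\tag{16}$$

Take $\delta=1$. Round $1$ is near. By (15), $U$ changes by $O(\sqrt T)$ between consecutive near rounds, and also after the last one. By (16), consecutive near rounds are $O(\sqrt T)$ apart, and the last is at time $\rho T+O(\sqrt T)$. The state has bounded increments, so (ii) follows.

For (iii), use (13) with $f=|\sigma''|$. Far rounds contribute $O_\delta(\sqrt T)$ to its right side. Near rounds contribute $O(\delta T)$ if $k=\kappa$, since $\sigma''(0)=0$. They contribute $O(\sqrt T)$ if $k\ne\kappa$, by (16). As $\delta$ is arbitrary, the total is $o(T)$. ∎

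### 5.2 Exact Form of the Optimal Path

**Lemma 5.4.** *An optimal play uses no column outside $S$.*

*Proof.* Suppose $y_t=j\notin S$, and replace this action by $L$. Then $\Gamma$ falls by the fixed amount $\gamma_j>0$, and every later loss vector shifts by $a^L-a^j$.

By (7), Lemma 5.2 and Lemma 5.3(iii), the sum $B$ changes by $O(\eta)+\eta^2o(T)=o(1)$. By Lemma 5.3(i) and Pinsker's inequality, $\nabla\Psi(z_{T+1})=O(\sqrt\eta)$. The gradient is $O(\eta)$-Lipschitz, so $\Psi(z_{T+1})$ also changes by $o(1)$. By (5), the replacement increases $J$, a contradiction. ∎

From now on $z=N_La^L+N_Ra^R$. Let $E(z)$ be the payoff of $RL$ minus that of $LR$, both played from $z$. Let $D^k$ be the function (2) for $(p_k,q_k)$ and $\eta'=\eta$. By (10),

$$E(z)=\sum_kD^k(s^k(z))+O(e^{-c_0\eta N}).\tag{17}$$

Call $z$ *central* if $|s^\kappa(z)|\le\epsilon_0N$. Here $\epsilon_0\in(0,c_0/2]$ is fixed so small that central points with $N>0$ have $k(z)=\kappa$.

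**Lemma 5.5.** *For a suitable $C$, the following hold among central points with $N\ge C\sqrt T\ln T$.*

*(i) If $|s^\kappa(z)-\theta|\ge T^{-3}$, then $E(z)$ has the sign of $\theta-s^\kappa(z)$.*

*(ii) If $\alpha_\kappa$ is rational, then $E(z)$ has one and the same sign, possibly zero, at all points with $|s^\kappa(z)-\theta|<T^{-3}$.*

*Proof.* (i) Write $s=s^\kappa(z)$. The terms of (17) with $k\ne\kappa$ are $O(e^{-c_0\eta N})$.

In (3), the denominator is $O((1+u)^3)$. Since $\theta$ is bounded, $|e^{\eta\theta}-u|\ge c(1+u)\eta T^{-3}$. Hence

$$|D^\kappa(s)|\ge c\eta^3T^{-3}e^{-\eta|s|}\ge c\eta^3T^{-3}e^{-c_0\eta N/2}.$$

For large $C$, this exceeds the sum of all other terms in (17). Lemma 3.1 gives the sign.

(ii) Let $\alpha_\kappa=Q/P$ in lowest terms. The values of $s^\kappa$ lie in a fixed lattice, so at most one value is within $T^{-3}$ of $\theta$. Since $\theta$ is bounded, that value belongs to a finite set independent of $T$. The points with that value have the form

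$$z^\circ+j\big((P-Q)a^L+Qa^R\big),\qquad j=N/P+O(1),$$

with $z^\circ$ taken from a fixed finite set.

Multiply $E(z)$ by the positive normalizing sums in (1) at $z$, $z+a^L$ and $z+a^R$. The result is a finite sum $\sum_\xi h_\xi(\eta)e^{-\xi\eta j}$. The real exponents $\xi$ are distinct, and neither they nor the entire functions $h_\xi$ depend on $T$.

If every $h_\xi$ vanishes identically, then $E(z)=0$. Otherwise take the least $\xi$ with $h_\xi\not\equiv0$. For small $\eta$, this coefficient has modulus at least a fixed power of $\eta$, while the others are bounded. Its term therefore determines the sign once $\eta j$ exceeds a large multiple of $\ln T$. ∎

*Proof of Theorem 5.1.* Fix an optimal play and write $s_t=s_t^\kappa$. By Lemma 5.4, it uses only $L$ and $R$. Let $t_0=\lceil C\sqrt T\ln T\rceil+1$, with $C$ from Lemma 5.5.

Call a round $t\ge t_0$ a *deviation* if $y_t=R$ and $s_t\ge\theta+T^{-3}$, or if $y_t=L$ and $s_t\le\theta-T^{-3}$. Lemma 5.5(i) and an adjacent exchange give:

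> $(\ast)$ If $t<T$ is a deviation and $z_t$ is central, then $y_{t+1}=y_t$, and $t+1$ is a deviation.

**The first deviation.** Let $d$ be the first deviation, with $d=T+1$ if there is none. By Lemma 5.3(ii), $z_t$ is central for $t_0\le t\le\rho T$. If $d\le\rho T$, then $(\ast)$ makes the play constant on $[d,\rho T]$, while $s_t$ remains $O(\sqrt T)$. Thus $d\ge\rho T-O(\sqrt T)$.

We have $s_{t_0}=O(\sqrt T)$. Before $d$, the state steps toward $\theta$ whenever it is at least $T^{-3}$ away. So $s_t=O(1)$ on $[t_1,d]$, for some $t_1=t_0+O(\sqrt T)$. Applying Lemma 5.3(ii) to round $d-1$ now gives

$$d=\rho T+O(\sqrt T).$$

**The play is constant from $d$ on.** Suppose not, and let $u>d$ be the first round with $y_u\ne y_d$. Round $u-1$ is a deviation, so by $(\ast)$ the point $z_{u-1}$ is not central. Since $s_d=O(1)$ and $d=\Omega(T)$, this forces $u-d=\Omega(T)$. Hence $\rho<1$, that is, $\kappa\ne k^*$.

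By the symmetry between $L$ and $R$, assume $\kappa<k^*$. Before round $d$, action $L$ has been used

$$(1-\alpha_\kappa)d+O(1)=(1-\alpha^*)T+O(\sqrt T)$$

times. By Lemma 3.3, only $O(\sqrt T)$ further uses remain. Thus $y_d=R$ and $y_u=L$. The frequency of $R$ before round $u$ is at most $\alpha^*+o(1)$, so $k(z_u)\le k^*$.

Move this $L$ from round $u$ back to round $d$ by adjacent exchanges. The payoff changes by $-\sum_{t=d}^{u-1}E(z_t)$. Taylor's formula and $|\sigma'''(w)|=O(e^{-|w|})$ give

$$D^k(s)=\frac\eta2p_k(p_k+q_k)\big[\sigma'(\eta(s+q_k))-\sigma'(\eta s)\big]+O(\eta^3e^{-\eta|s|}).$$

Along the run, $s^k$ increases in steps of $q_k$. The main terms telescope, and the errors sum to $O(\eta^2)$. By (17), the change in payoff is

$$\frac\eta2\sum_kp_k(p_k+q_k)\big[\sigma'(\eta s_d^k)-\sigma'(\eta s_u^k)\big]+O(\eta^2).$$

Here $\sigma'(\eta s_d^\kappa)=\frac14-o(1)$, and the other terms at time $d$ are nonnegative. At time $u$, every term with $k\ne k(z_u)$ is $o(1)$. So is the term $k=\kappa$, because $s_u=\Omega(T)$.

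For $k\le k^*$ we have $p_k(p_k+q_k)=G_k/(1-\alpha^*)$. The change is therefore at least

$$\frac{\eta}{8(1-\alpha^*)}\Big(G_\kappa-\max_{k\ne\kappa}G_k-o(1)\Big)>0,$$

contradicting optimality.

It follows that $\tau\le d$. Since $s_t$ is bounded on $[t_1,d]$, also $\tau\ge d-O(1)$. This proves (a) and (b).

**Rounds close to the threshold.** Call $t\in[t_0,\tau)$ *exceptional* if $|s_t-\theta|<T^{-3}$. Such a round has $y_{t+1}\ne y_t$. Otherwise $t+1$ would be a deviation, and the last run would include $t$.

In case (c), all exceptional rounds have the same state. For the first optimal play, $y_t=R$ at an exceptional round requires $E(z_t)>0$, and $y_t=L$ requires $E(z_t)\le0$. By Lemma 5.5(ii), all exceptional rounds therefore have the same action.

In case (d), distinct rounds satisfy

$$|s_t-s_{t'}|\ge(p_\kappa+q_\kappa)\operatorname{dist}\big((t-t')\alpha_\kappa,\mathbb Z\big)\ge cT^{-2},$$

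so at most one round is exceptional.

In both cases the play follows an exact threshold rule on $[t_0,\tau)$, at some $\theta'$ with $|\theta'-\theta|\le T^{-3}$. After increasing $t_1$ by $O(\sqrt T)$ if necessary, Lemma 3.2 proves (c) and (d). ∎

**Example 5.1.** Let

$$A=\begin{pmatrix}-1&3\\1&0\\4&-3\end{pmatrix}.$$

The first two rows form the running example of [9]. There the optimal play has period $5$ until the last $O(\sqrt T)$ rounds. The third row is unused in equilibrium and leaves the value $3/5$ unchanged.

The breakpoints are $\alpha_1=\alpha^*=2/5$ and $\alpha_2=1/2$, with $G_1=6$ and $G_2=\frac45\cdot9=7.2$. So after the initial rounds, the first optimal play has period $2$ until time $4T/5+O(\sqrt T)$. It then plays $L$ to the end.

## 6 Discussions on the Assumptions

### 6.1 If X Has a Dominant Action

Consider a $2\times2$ game at a constant rate. Order the rows so that $\Delta_j=a_{1j}-a_{2j}\ge0$ for $j=1,2$, and the columns so that $\Delta_1\le\Delta_2$. All states satisfy $s\le0$. The advantage of $RL$ over $LR$ is

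$$\Delta_2\big[\sigma(\eta s)-\sigma(\eta(s-\Delta_1))\big]-\Delta_1\big[\sigma(\eta s)-\sigma(\eta(s-\Delta_2))\big].$$

This is nonnegative because $\sigma$ is convex on $(-\infty,0]$. Hence some optimal play is a run of $R$ followed by a run of $L$, either of which may be empty. Together with Corollary 4.2, this covers all real $2\times2$ games at constant rates.

### 6.2 If the Equilibrium Is Pure

Under (H) with $|S|=1$, the only optimal play is constant. Indeed, Lemma 3.3 shows that along an optimal play, $x(z_t)$ has mass $O(e^{-c\eta t})$ outside the equilibrium row. The absolute values of the third moments in (7) then sum to $O(\sqrt T)$, and $\nabla\Psi(z_{T+1})=o(1)$. These are the two facts used in the proof of Lemma 5.4, so that proof applies.

### 6.3 If the Equilibrium Uses Three or More Actions

Assume (H). For distributions $x$ supported on $I$, and $j,l\in S$, define

$$V(x)=\sum_jy_j^*\operatorname{Var}_x(a^j),\qquad H_{jl}(x)=M_x(a^j,a^j,a^l)-M_x(a^j,a^l,a^l).$$

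The quadratic part of $V$ is $-\sum_jy_j^*(x\cdot a^j)^2$. Surjectivity of $\Lambda$ makes it negative definite on vectors supported on $I$ with sum zero. So $V$ has a unique maximizer $x^\circ$.

**Theorem 6.1.** *Suppose $H_{jl}(x^\circ)\ne0$ for some $j,l\in S$. There is $c>0$ with the following property. For each $T$, take a play that has period $o(\sqrt T)$ on an interval of length $T-o(T)$. Then $J\le J^*-c\sqrt T$ for all large $T$.*

*The hypothesis holds for rock-paper-scissors. Outside finitely many algebraic hypersurfaces, it holds for every nondegenerate $m\times n$ game in which $x^\circ$ has at least three positive entries.*

*Proof.* **Plays of short period.** We may assume $J\ge J^*-\sqrt T$. By Lemma 3.3, the frequencies within a period are $y^*+o(1)$, so $z_t=tAy^*+o(T)$ uniformly in $t$.

In all but $o(T)$ rounds, $x(z_t)$ therefore has mass $o(1)$ outside $I$. It also changes by only $o(1)$ over a period. By (5) and (6),

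$$J\le J_0+\frac{\eta T}2\big(V(x^\circ)+o(1)\big).\tag{18}$$

**A better play.** Fix an order $\prec$ on $S$, a number $h>0$, and a distribution $x$ on $I$. Define a curve starting at $x$ as follows. For each $j\in S$ in turn, multiply the current weights by $e^{-ua^j}$ and normalize, as $u$ runs from $0$ to $hy_j^*$. The curve is closed, because $Ay^*$ is constant on $I$.

Let $W(x,h)$ be the average along this curve of the variance of the current column. Taylor expansion gives

$$W(x,h)=V(x)-h\Big[\sum_{l\prec j}y_j^*y_l^*M_x(a^j,a^j,a^l)+\frac12\sum_j(y_j^*)^2M_x(a^j,a^j,a^j)\Big]+O(h^2).$$

Since $\sum_ly_l^*M_x(a^j,a^j,a^l)=0$ for each $j$, this becomes

$$W(x,h)=V(x)-\frac h2\sum_{l\prec j}y_j^*y_l^*H_{jl}(x)+O(h^2).$$

Take $x=x^\circ$. Interchanging an adjacent pair with $H_{jl}(x^\circ)\ne0$ changes the last sum, and reversing the order changes its sign. Some order therefore makes it negative. Fix this order and a small $h$ with $W(x^\circ,h)>V(x^\circ)$. By continuity, $W(\hat x,h)>V(x^\circ)$ for some $\hat x$ that is positive on all of $I$.

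Using $\Lambda$, choose $\nu\in\mathbb R^S$ with $(A\nu)_i=-\ln\hat x_i+\text{const}$ on $I$. Adding a multiple of $y^*$ makes $\nu\ge0$. Now play as follows.

1. Play each column $j\in S$ exactly $\lfloor\nu_j/\eta\rfloor$ times.
2. In cycle $r=1,2,\dots$, play the columns in the order $\prec$, repeating column $j$ exactly $\lfloor rhy_j^*/\eta\rfloor-\lfloor(r-1)hy_j^*/\eta\rfloor$ times. Stop after the last cycle that ends by time $T-C\sqrt T$.
3. Complete the counts to $N^\circ$.

In the first two stages the counts are $ty^*+O(\sqrt T)$, so the third stage is possible for large $C$. Rounding errors do not accumulate. Hence, during the cycles, $x(z_t)$ follows the closed curve through $\hat x$ with error $O(\eta+e^{-c\eta t})$. By (5) and (6),

$$J^*\ge J_0+\frac{\eta T}2\big(W(\hat x,h)-o(1)\big).$$

Comparison with (18) proves the first assertion.

**The hypothesis.** Rock-paper-scissors is nondegenerate, and $y^*$ and $x^\circ$ are uniform by symmetry. With $a^1=(0,-1,1)$ and $a^2=(1,0,-1)$, we get $H_{12}(x^\circ)=-2/3$.

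In general, fix $I$, $S$ and the support $I^\circ$ of $x^\circ$, of size $r\ge3$. Number the columns of $S$ first. Then $y^*$ solves the linear system $\Lambda y^*=(1,0)$, and $x^\circ$ is the unique critical point of $V$ on the affine hull of the face $I^\circ$. So $H_{12}(x^\circ)$ is given by a single rational function of the submatrix $A_{I,S}$. It suffices to show that this function is not identically zero.

Evaluate it at a block diagonal matrix. The first block, on the rows $I^\circ$ and the first $r$ columns, is the circulant with first column $(2,1,0,\dots,0)$. The other block, if present, is the identity.

This matrix is invertible, and its inverse maps the all-ones vector to a positive vector. Hence both linear systems are nonsingular. By cyclic symmetry the critical point is uniform on $I^\circ$, and the function takes the value $-2/r\ne0$. ∎

## 7 Conclusion and Future Work

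The periodicity theorem of Guo and Mu is one case of a more general form: a threshold rule followed by a single run. In $2\times2$ games, this form persists under irrational payoffs, a dominant action for Y, and decaying rates. In generic larger games with two equilibrium actions it persists after a short initial phase, at the breakpoint selected by (9). With three equilibrium actions, periodicity on a short time scale can already cost $\Omega(\sqrt T)$.

Several cases remain open. We have not treated degenerate larger games, ties in (9), or decaying rates beyond $2\times2$. When $|S|\ge3$ but $x^\circ$ has only two positive entries, Theorem 6.1 gives no obstruction, and we do not know when the optimal play is periodic. The exact optimal play in rock-paper-scissors is also not determined here.
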